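# Recombination On and Off: A Sharp Threshold for Generational Genetic Algorithms with Uniform Crossover on LeadingOnes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when turning recombination on lets a generational genetic algorithm (GA) solve LeadingOnes in less than quadratic time. The GA has population size $\lambda$, mutation rate $O(1/n)$ and at most a constant number of elites. It applies uniform crossover with constant probability $p_c$ and draws parents independently, giving no individual a probability above $\alpha/\lambda$, where $\alpha$ is a constant. Our tool is the *Pedigree Coalescence Theorem*: if $p_c>1-1/\alpha$, then on every fitness function and under every such selection, neutral gene lineages merge into constantly many within $O(\lambda)$ generations, up to a polylogarithmic delay. For these $p_c$ and all $\lambda\le 2^{n/100}$, we deduce that every rank-based selection needs $\Omega(n^2+\lambda n)$ evaluations on LeadingOnes. Even a selection that uses all past fitness values and the entire pedigree needs $\Omega(n^2/\log^2 n)$. For this wider class the threshold is sharp: if $0<p_c<1-1/\alpha$ and the mutation rate is a small constant over $n$, a purpose-built selection succeeds in $n\,\mathrm{polylog}(n)$ evaluations.

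## 1 Introduction

A genetic algorithm (GA) keeps a population so that recombination has different solutions to combine. To judge recombination, one therefore wants to compare runtimes with the operator turned on and off, over all population sizes and selection schemes. Yu, Qian and Zhou [16] gave a method for such on/off comparisons and applied it to LeadingOnes. They used two individuals and operators that move single bits. They set aside population size and selection pressure, and named more realistic algorithms with uniform recombination as future work. Their extended study [17] also keeps two individuals.

LeadingOnes has remained a central test for this question, since every unbiased algorithm without recombination needs $\Omega(n^2)$ expected evaluations on it [9]. Some algorithms do gain from recombination. Doerr et al. [5] gave a tailored two-parent algorithm with runtime $O(n\log n)$, and Lengler and Offermann [11] designed a diversity-preserving GA with runtime $O(n^{5/3}\log^{2/3}n)$. Others do not. The $(1+(\lambda,\lambda))$ GA stays quadratic [1]. Cerf and Lengler [3] proved that crossover leaves the leading constant of the $(\mu+1)$ GA unchanged for $\mu=O(\sqrt n/\log^2 n)$.

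For the textbook generational GA, Corus et al. [4, Theorem 11] proved an expected runtime of $O(n^2+n\lambda\log\lambda)$. This holds for crossover probability one, mutation rate $\chi/n$, a sufficiently strong constant selection pressure, and $\lambda\ge C\ln n$. Standard GAs are commonly taken to need quadratic time [11], but we know of no proof that covers large populations.

The difficulty is that a population can store correct values of bits that are not yet needed, and crossover can fetch them later. A lower bound must show that this store is lost through genetic drift. Drift is well understood on flat fitness functions [12] and in estimation-of-distribution algorithms [6]. It has also been controlled under the very weak selection of the simple GA on OneMax [13]. Under real selection pressure, however, a neutral bit travels together with the selected ones, and selection may favor rare families over common ones.

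In this paper we bound what any selection can do to stop drift. Let $\alpha$ bound the expected number of times an individual is drawn as a first parent, and let $p_c$ be the crossover probability. Both are constants, as is the number of elites, and the mutation rate is $O(1/n)$. The *Pedigree Coalescence Theorem* (Theorem 1) shows that drift cannot be stopped when $\alpha(1-p_c)<1$. On LeadingOnes, for $\lambda\le 2^{n/100}$, we obtain the following results, each with high probability.

- If $p_c>1-1/\alpha$, every rank-based selection needs $\Omega(n^2+\lambda n)$ evaluations (Theorem 2). This covers binary tournament and linear ranking for $p_c>1/2$, and every constant selection pressure for $p_c=1$. It matches the bound of [4] for $C\ln n\le\lambda=O(n/\log n)$.
- If $p_c>1-1/\alpha$, every selection based on past fitness values and the pedigree needs $\Omega(n^2/\log^2 n)$ evaluations (Theorem 3).
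- If $0<p_c<1-1/\alpha$ and the mutation rate is a small constant over $n$, a purpose-built selection of the latter kind needs only $O(n\log^4 n\log\log n)$ evaluations (Theorem 4).

So in this model recombination can save a factor of almost $n$, but only if it is turned off often enough.

Section 2 fixes the model. Section 3 proves the coalescence theorem, Section 4 applies it to LeadingOnes, and Section 5 lists what remains open.

## 2 Preliminaries

We use the generational GA of [4] with uniform crossover, and additionally allow elites. An *individual* is one of the $\lambda$ places in a generation $P_t$, so different individuals may hold the same string.

**Definition 1 (GA).** *Given $\lambda>h\ge0$, $\alpha\ge1$, $p_c\in[0,1]$ and $u\in(0,1/2]$, the GA runs as follows.*

1. *(Initialization) $P_0$ holds $\lambda$ independent uniform strings from $\{0,1\}^n$.*
2. *(Selection) Choose a probability vector $q_t$ on $P_t$ with $q_t(v)\le\alpha/\lambda$ for all $v$. Also choose $h$ distinct members of $P_t$, the elites.*
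3. *(Elitism) Copy the elites unchanged to the first $h$ places of $P_{t+1}$.*
4. *(Reproduction) Fill each other place independently. With probability $p_c$, draw an ordered pair of parents independently from $q_t$ and take each bit from one of them by an independent fair coin. Otherwise, copy one parent drawn from $q_t$. In both cases, then flip each bit independently with probability $u$.*
5. *(Loop) Increase $t$ and return to step 2.*

For now, step 2 may depend on the entire past and on additional randomness. The number $\alpha$ bounds the *reproductive rate* in the sense of [8]. The *pedigree* lists the parent, or the ordered pair of parents, of each individual.

It is convenient to generate each bit position $k$ from its own collection $\Xi_k$ of independent random variables. For each individual $v$, it contains three items.

- A fair *coin*. If $v$ has two parents, the coin decides which is the *donor* of $v$. Otherwise the only parent is the donor.
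- A mark that makes $v$ a *source*. Members of $P_0$ are always sources, and copies of elites never are. Every other individual is a source with probability $2u$.
- A fair *bit*, which is used if $v$ is a source.

The *$k$-lineage* of $v$ consists of $v$, its donor, the donor's donor, and so on back to $P_0$. Position $k$ of $v$ holds the bit of the first source on this lineage. Resampling a bit with probability $2u$ is the same as flipping it with probability $u$, so this agrees with Definition 1.

The same construction can be run on any fixed pedigree with a fresh collection $\Xi$. We call the resulting values $Y(v)$ a *neutral bit* on that pedigree. For $s\le t$, let $m_t(s)$ be the expected number of members of $P_{t-s}$ that lie on the lineage of some member of $P_t$. The expectation is over the fresh coins only, so $m_t(s)$ is a function of the pedigree up to generation $t$. It is nonincreasing in $s$ and at most $\lambda$.

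## 3 Pedigree Coalescence Theorem

Without selection, the number of lineages $s$ generations back has order $1+\lambda/s$, as in Kingman's coalescent [7]. We show that, with frequent recombination, no selection can keep many more.

**Theorem 1 (Pedigree Coalescence Theorem).** *Suppose that $\alpha(1-p_c)<1$. There is a constant $K=K(\alpha,p_c,h)\ge1$ such that the following holds for every $\lambda$, every $N\ge\max\{\lambda,2\}$, every fitness function and every selection allowed by Definition 1. With probability at least $1-1/N$, the pedigree satisfies*

$$m_t(s)\le K\Big(1+\frac{\lambda}{s}+\frac{\lambda\ln^2N}{s^2}\Big)\qquad\text{for all }1\le s\le t\le N. \tag{1}$$

We first explain the idea. A selection can react to the randomness in the choice of parents, so we fix the pedigree and use only the crossover coins. These coins cause drift whenever two different families mate. The condition $\alpha(1-p_c)<1$ forces such matings: a small family cannot survive by copying, and under random mating it rarely meets itself.

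Studying lineages inside a fixed pedigree is an idea from population genetics [2, 14], and so is the link between drift and squared genetic contributions [15]. Part (a) below counts lineages in the manner of [8].

*Proof.* Consider a window of generations from $r=t-w$ to $t$, and toss fresh coins. Two individuals of the window belong to the same *family* if their lineages contain the same member of $P_r$. Fix $\varepsilon>0$ so small that

$$\kappa:=\alpha(1-p_c+2\varepsilon)+h\varepsilon<1,$$

and put $\delta=\ln\kappa/(2\ln\varepsilon)>0$ and $M=1/\varepsilon+h$.

A family is *large at time $s$* if its members in $P_s$ have $q_s$-mass above $\varepsilon$ or include one of the elites chosen from $P_s$. At most $M$ families are large at any time. The step from a donor in $P_s$ to its child is *outbred* if the child has two parents in different families. The step is *charged* if it is outbred or the donor's family is large at time $s$.

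**(a) Every lineage has many charged steps.** Let $j(v)$ count the charged steps on the lineage of $v$ since generation $r$, and let $Z_s=\sum_{v\in P_s}\varepsilon^{j(v)}$. Condition on the run up to the selection in generation $s$, and on the fresh coins up to generation $s$.

An offspring made in step 4 has donor $a$ with probability $q_s(a)\le\alpha/\lambda$. Given this, its step is uncharged with probability at most $1-p_c+\varepsilon$. Indeed, an uncharged crossover needs the other parent to come from the family of $a$, and that family must not be large. The step to a copy of an elite is always charged. Hence the conditional expectation of $Z_{s+1}$ is at most

$$\alpha(1-p_c+2\varepsilon)Z_s+h\varepsilon Z_s=\kappa Z_s .$$

Let $\mathcal E$ be the event that some $v\in P_t$ has $j(v)\le\delta w$. Since $Z_r=\lambda$, Markov's inequality gives

$$P(\mathcal E)\le\lambda\kappa^w\varepsilon^{-\delta w}=\lambda\kappa^{w/2}.$$

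Thus the conditional probability of $\mathcal E$ given the run exceeds $1/16$ with probability at most $16\lambda\kappa^{w/2}$. Choose an integer $L=O(\ln N)$ with $16N^3\kappa^{L/2}\le1/N$. By a union bound, with probability at least $1-1/N$,

$$P(\mathcal E\mid\text{run})\le1/16\qquad\text{for all windows with }L\le w\le t\le N. \tag{2}$$

Fix a run satisfying (2). Given the run, the fresh coins are still independent and fair.

**(b) Outbred steps cause drift.** Fix a window as in (2), a nonempty set $A\subseteq P_t$ and a number $\eta>0$. Let $(S_s)$, with $S_s\in P_s$, be the lineage of a uniformly random member of $A$, and let $F$ be its family. For $v\in P_s$ and a family $f$, define

$$\pi(v)=P(S_s=v),\qquad p_f(s)=\sum_{v\in f\cap P_s}\pi(v).$$

The individual $S_s$ is independent of the coins of generations up to $s$. Given these coins, therefore, $F=f$ has probability $p_f(s)$.

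Let $H_f(s)$ consist of those members of $P_{s+1}$ that have two parents, exactly one of them in $f$. Given the coins up to generation $s$,

$$p_f(s+1)-p_f(s)=\sum_{v\in H_f(s)}\pm\frac{\pi(v)}2$$

with independent fair signs. So $p_f$ is a nonnegative martingale, and the conditional expectation of $e^{-p_f(s+1)/\eta}$ is

$$e^{-p_f(s)/\eta}\prod_{v\in H_f(s)}\cosh\frac{\pi(v)}{2\eta}\ \ge\ e^{-p_f(s)/\eta}\Big(1+\sum_{v\in H_f(s)}\frac{\pi(v)^2}{8\eta^2}\Big).$$

The potential $\sum_f(1-e^{-p_f(s)/\eta})$ lies in $[0,1/\eta]$, because $\sum_fp_f(s)=1$. Summing its expected decreases gives

$$\mathbb E\sum_{s=r}^{t-1}\ \sum_{f:\,p_f(s)\le\eta}\ \sum_{v\in H_f(s)}\pi(v)^2\le8e\eta .$$

Given the coins up to generation $s$, and for $v\in H_f(s)$, the event that $S_{s+1}=v$ and $F=f$ has probability $\pi(v)/2$. Hence

$$\mathbb E\sum_{s=r}^{t-1}\pi(S_{s+1})\,\mathbf 1\big[S_s\to S_{s+1}\text{ is outbred and }p_F(s)\le\eta\big]\le4e\eta. \tag{3}$$

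**(c) One window removes most lineages.** Call $f$ *light* if $p_f(s)\le\eta$ for all $r\le s\le t$, and let $\zeta=P(F\text{ is light})$. Consider the charged steps $S_s\to S_{s+1}$ with $p_F(s)\le\eta$. By (2), their expected number is at least $\delta w(\zeta-1/16)$. Each of them is of one of three kinds.

- $F$ is large at time $s$. Together with $p_F(s)\le\eta$, this has probability at most $M\eta$ for each $s$.
- $\pi(S_{s+1})<\delta/(16\lambda)$. This has probability at most $\delta/16$ for each $s$.
- The step is outbred and $\pi(S_{s+1})\ge\delta/(16\lambda)$. By (3), the expected number of such steps is at most $64e\eta\lambda/\delta$.

It follows that

$$\zeta\le\frac18+\eta\Big(\frac M\delta+\frac{64e\lambda}{\delta^2w}\Big).$$

Choose $\eta$ so that the right side equals $1/4$. Then $1/\eta\le C(1+\lambda/w)$ for a constant $C$.

By the maximal inequality for nonnegative martingales, the expected number of families that are not light is at most $\sum_fp_f(r)/\eta=1/\eta$. The expected number of members of $A$ in light families is $\zeta|A|$. Therefore

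$$\mathbb E[\text{number of families that meet }A]\le|A|/4+C(1+\lambda/w). \tag{4}$$

**(d) Conclusion.** Let $s\ge L$ and $2s\le t\le N$. The set of ancestors of $P_t$ in $P_{t-s}$ along lineages is independent of the coins up to generation $t-s$. Applying (4) to this set, with a window of length $s$, gives

$$m_t(2s)\le m_t(s)/4+C(1+\lambda/s).$$

Starting from $m_t(L)\le\lambda$, induction yields $m_t(s)\le\lambda L^2/s^2+2C+4C\lambda/s$ for $s=2^iL\le t$. By monotonicity,

$$m_t(s)\le4\lambda L^2/s^2+2C+8C\lambda/s$$

for all $L\le s\le t$. This bound is trivial for $s<L$. Since $L=O(\ln N)$, we obtain (1). □

## 4 Analysis of the LeadingOnes Problem

### 4.1 Selection Schemes and Results

**Definition 2 (LeadingOnes).** *Maximize $\mathrm{LO}(x)=\sum_{i=1}^n\prod_{j=1}^ix_j$ over $x\in\{0,1\}^n$.*

Let $\tau_k$ be the first generation that contains an individual with $\mathrm{LO}\ge k$. It is finite almost surely, since $u>0$. The *runtime* is $T=\lambda\tau_n$, the number of individuals in the generations before the optimum appears.

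**Definition 3 (Selection schemes).** *A selection is* black-box *if it depends only on the pedigree, the fitness values seen so far and its own randomness.*

*A selection is* rank-based *if it has the following form. In each generation it draws a fresh random seed. For each $v\in P_t$, both $q_t(v)$ and the elite place given to $v$, if any, are determined by $t$, $v$, the seed, the set of places fitter than $v$, and the set of places as fit as $v$.*

Rank-based schemes are black-box. They include $k$-tournament selection with $\alpha=k$, linear ranking with $\alpha=2$, and $(\mu,\lambda)$ selection with $\lambda/\mu\le\alpha$. Each may be combined with keeping the $h$ fittest individuals.

Throughout this section, $\alpha$, $p_c$, $h$ and $\chi>0$ are constants, other constants may depend on them, and $n$ is sufficiently large.

**Theorem 2.** *Let $p_c>1-1/\alpha$, $u\le\chi/n$ and $\lambda\le2^{n/100}$. Under every rank-based selection, $T=\Omega(n^2+\lambda n)$ with probability $1-O(n^{-3})$.*

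**Theorem 3.** *Let $p_c>1-1/\alpha$, $u\le\chi/n$ and $\lambda\le2^{n/100}$. There is a constant $c>0$ such that under every black-box selection, with probability $1-O(n^{-3})$,*

- *$T\ge c\lambda n/\ln(4\lambda)$, and*
- *$T\ge cn^2$ if $\lambda\le cn/\ln n$.*

*In particular, $T=\Omega(n^2/\log^2n)$ for all these $\lambda$.*

**Theorem 4.** *Let $0<p_c<1-1/\alpha$, $h=0$ and $u=\chi/n$, where $\alpha(1-p_c)e^{-\chi}>1$. There are a population size $\lambda=\Theta(\log^3n)$ and a black-box selection for which $T=O(n\log^4n\log\log n)$ with probability $1-O(n^{-3})$.*

### 4.2 Neutral Bits Are Often Rare

For the lower bounds, set $N=n^3$, $w_0=\lambda+\lceil\ln^2N\rceil$ and $k_0=\lceil n/2\rceil$. Call a pedigree *regular up to $t$* if the inequality in (1) holds for $m_{t'}(s)$ whenever $1\le s\le t'\le t$. For a finite measure $\nu$ on individuals, write $|\nu|$ for its total mass and $\nu(Y)=\sum_v\nu(v)Y(v)$.

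**Proposition 1.** *There are constants $c_0,\varepsilon_0\in(0,1)$ with the following property. Let $u\le\chi/n$, $b\ge1$, $\lambda b\le\varepsilon_0n$ and $\ell=\lceil b+\ln n\rceil$. Fix a pedigree that is regular up to some $t\ge w_0$, and a measure $\nu$ on $P_t\cup\dots\cup P_{t+\ell}$. Then a neutral bit $Y$ satisfies*

$$P\big(\nu(Y)\le e^{-b}|\nu|\big)\ge c_0 .$$

*Proof.* Assume $|\nu|=1$. Let $A$ be the set of members of $P_{t-w_0}$ on the lineages of $P_t$. Regularity gives $\mathbb E|A|\le3K$, so $|A|\le12K$ with probability at least $3/4$.

Let $\omega(v)$ be the $\nu$-mass of the individuals whose lineage contains $v$. Let $Q$ be the sum of $\omega(v)$ over all sources $v$ in generations $t-w_0+1,\dots,t+\ell$. If $Y=0$ on $A$, then $\nu(Y)\le Q$. The source marks are independent of the coins, so

$$P(Q>e^{-b})\le\mathbb E\min\{1,e^bQ\}\le2u\,\mathbb E\sum_v\min\{1,e^b\omega(v)\}, \tag{5}$$

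where $v$ ranges over these generations.

Put $J=\min\{\lambda,e^b\}$. The values $\omega(v)$ sum to at most one in each generation, so each generation contributes at most $J$ to the sum in (5). Generation $t-s$ also contributes at most $m_t(s)$ in expectation. Comparing sums with integrals, the expected sum is at most

$$
\begin{aligned}
&(\ell+1)J+K\sum_{s=1}^{w_0}\Big(1+\min\Big\{J,\frac\lambda s\Big\}+\min\Big\{J,\frac{\lambda\ln^2N}{s^2}\Big\}\Big)\\
&\quad\le(\ell+1)J+K\Big(w_0+\lambda+\lambda\ln\frac{w_0J}{\lambda}+2\sqrt{\lambda J}\,\ln N\Big)\\
&\quad=O\big(\lambda b+\ln^2n+\sqrt{\lambda J}\,\ln n\big).
\end{aligned}
$$

The last line uses $J\le\lambda$, $\ln J\le b$ and $\lambda\ln(w_0/\lambda)\le w_0$.

If $b\ge\frac12\ln n$, then $\sqrt{\lambda J}\ln n\le2\lambda b$. Otherwise $J\le\sqrt n$, and this term is at most $n^{3/4}\ln n$. So the right side of (5) is $O(\varepsilon_0)+o(1)$, which is at most $1/4$ for small $\varepsilon_0$.

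With probability at least $1/2$, the coins and marks therefore give both $|A|\le12K$ and $Q\le e^{-b}$. Given the coins and marks, the values on $A$ come from at most $|A|$ independent fair bits. Hence $c_0=2^{-12K-1}$ works. □

### 4.3 Rank-Based Selection

Proposition 1 suggests a delay of order $n/\lambda$ generations at a constant fraction of the positions. Two obstacles remain. Position $k$ stops being neutral as soon as one individual has $k-1$ leading ones, and the delays at different positions may overlap in time. We handle the first by hiding part of the pedigree, and the second by a fractional moment.

The *$k$-censored pedigree* is obtained by replacing every reference to a parent with $\mathrm{LO}\ge k-1$ by a symbol $\top$. A *completion* replaces each $\top$ by an arbitrary individual of the appropriate generation. The *$k$-censored run* consists of this censored pedigree and the first $k-1$ bits of all individuals.

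Define $Y_k^\circ(v)$ by following the $k$-lineage of $v$ in the censored pedigree. If it meets a source before $\top$, take the bit of the first such source. Otherwise take $0$. Call $v$ a *$k$-pioneer* if $\mathrm{LO}(v)\ge k$ and no other individual on its actual $k$-lineage has $\mathrm{LO}\ge k$.

**Proposition 2.** *Under rank-based selection:*

1. *The $k$-censored run is independent of $\Xi_k$.*
2. *On every completion, the neutral bit generated by $\Xi_k$ is at least $Y_k^\circ$.*
3. *Every $k$-pioneer $v$ has $Y_k^\circ(v)=1$.*

*Proof.* Condition on all of $\Xi_k$ and on the run up to generation $t$. If $v\in P_t$ has $\mathrm{LO}(v)<k-1$, then the two sets in Definition 3 are determined by the first $k-1$ bits of $P_t$. Given the seed, so are $q_t(v)$ and the elite place of $v$. The remaining probability and the remaining elite places go to $\top$. A parent hidden by $\top$ has ones in the first $k-1$ positions. Hence the conditional law of the next censored generation depends only on $t$ and the first $k-1$ bits of $P_t$. Induction proves the first claim.

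The second claim holds because a completion does not change a lineage before its first $\top$.

For the third, follow the actual $k$-lineage of $v$ to its first source. All individuals on this segment have a one at position $k$. Those other than $v$ have $\mathrm{LO}<k$, and therefore $\mathrm{LO}<k-1$. So no link of the segment is censored. □

Put $\beta=3(\alpha+1)$, and give each member of $P_t$ the *weight* $\beta^{-t}$. The total weight of all individuals is at most $2\lambda$. A random set $\mathcal G$ of generations is *adapted* if the run up to generation $t$, including its coins, determines whether $t\in\mathcal G$. The second inequality below is a variant of Lenglart's inequality [10].

**Proposition 3.** *Let $\mathcal G$ be adapted. Let $V$ be the weight of the $k$-pioneers in generations from $\mathcal G$. Let $D$ be the weight of all individuals whose $k$-lineage contains one of these pioneers. Then, for $0<\gamma\le1/2$,*

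$$\mathbb ED\le\tfrac32\,\mathbb EV\qquad\text{and}\qquad\mathbb E[D^\gamma]\le\gamma^{-\gamma}(1+3\gamma)\,\mathbb E[V^\gamma].$$

*Proof.* Given the past, each individual is the donor of at most $\alpha+1$ children in expectation. So a pioneer in $P_t$ and its descendants along $k$-lineages have conditional expected weight at most $\beta^{-t}\sum_{i\ge0}3^{-i}=\frac32\beta^{-t}$. This gives the first inequality.

For $x>0$, keep only those $t\in\mathcal G$ for which the contribution to $V$ of the generations up to and including $t$ is at most $\gamma x$. This set is adapted, and its pioneers have weight at most $\min\{V,\gamma x\}$. It equals $\mathcal G$ when $V\le\gamma x$. The first inequality and Markov's inequality give

$$P(D>x)\le P(V>\gamma x)+\frac3{2x}\,\mathbb E\min\{V,\gamma x\}.$$

Multiplying by $\gamma x^{\gamma-1}$ and integrating over $x>0$ yields

$$\mathbb E[D^\gamma]\le\gamma^{-\gamma}\Big(1+\frac{3\gamma}{2(1-\gamma)}\Big)\mathbb E[V^\gamma].\qquad\square$$

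*Proof of Theorem 2.*

**(a) Linearly many generations are needed.** Let $\widehat W_k$ be the weight of all individuals with $\mathrm{LO}\ge k$. Each of them has a $k$-pioneer on its $k$-lineage. By Proposition 2, given the $k$-censored run, each individual has $Y_k^\circ=1$ with probability at most $1/2$. So the $k$-pioneers have expected weight at most $\frac12\mathbb E\widehat W_{k-1}$.

Proposition 3 now gives $\mathbb E\widehat W_k\le\frac34\mathbb E\widehat W_{k-1}$. Since $\widehat W_k\ge\beta^{-\tau_k}$,

$$P(\tau_{k_0}\le s)\le2\lambda\beta^s(3/4)^{n/2}.$$

With $c_1=1/(10\ln\beta)$ and $\lambda\le2^{n/100}$, this shows

$$P(\tau_{k_0}\le c_1n)=e^{-\Omega(n)}. \tag{6}$$

This proves the theorem for $\lambda\ge\varepsilon_1n$, for any fixed $\varepsilon_1>0$.

From now on let $\lambda<\varepsilon_1n$, and put $b=\varepsilon_0n/\lambda$ and $\gamma=1/b$. Then $\gamma<\varepsilon_1/\varepsilon_0$. Since $\gamma^{-\gamma}\to1$ as $\gamma\to0$, we can choose $\varepsilon_1$ so small that

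$$w_0\le c_1n,\qquad\gamma\le\tfrac12,\qquad\gamma^{-\gamma}(1+3\gamma)(1-c_0/3)\le1-c_0/4. \tag{7}$$

**(b) Each position shrinks a fractional moment.** For $k>k_0$, call generation $t$ *$k$-admissible* if $w_0\le\tau_{k_0}\le t$ and the $k$-censored pedigree has a completion that is regular up to $t$.

The set of $k$-admissible generations is adapted and is determined by the $k$-censored run. It is either empty or an interval starting at $\tau_{k_0}$. For $k\ge k_0+2$, a $k$-admissible generation is also $(k-1)$-admissible, because hiding more parents allows more completions.

Let $W_k$ be the weight of the individuals with $\mathrm{LO}\ge k$ in $k$-admissible generations. Let $V_k$ be the weight of the $k$-pioneers among them. The pioneer of any individual counted in $W_k$ lives no earlier than $\tau_{k_0}$, so its generation is admissible too. By Proposition 3,

$$\mathbb E[W_k^\gamma]\le\gamma^{-\gamma}(1+3\gamma)\,\mathbb E[V_k^\gamma]. \tag{8}$$

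Let $k\ge k_0+2$, and condition on the entire $k$-censored run. Let $\nu$ be the weight restricted to individuals with $\mathrm{LO}\ge k-1$ in $k$-admissible generations. This measure is now fixed, and Proposition 2 gives

$$V_k\le\nu(Y_k^\circ)\le|\nu|\le W_{k-1}.$$

Suppose that $|\nu|>0$, and let $t\ge w_0$ be the first generation in which $\nu$ has mass. Then $|\nu|\ge\beta^{-t}$. With $\ell=\lceil b+\ln n\rceil$, the mass after generation $t+\ell$ is at most $\lambda\beta^{-t-\ell}\le e^{-b}|\nu|$.

Choose a completion that is regular up to $t$. By Proposition 2, $\Xi_k$ generates a neutral bit on it that dominates $Y_k^\circ$. Apply Proposition 1 to the part of $\nu$ in generations $t,\dots,t+\ell$. With conditional probability at least $c_0$, we get $V_k\le2e^{-b}|\nu|$.

Since $(2e^{-b})^\gamma=2^\gamma/e\le2/3$, it follows that $\mathbb E[V_k^\gamma]\le(1-c_0/3)\,\mathbb E[W_{k-1}^\gamma]$. Together with (7) and (8), this gives

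$$\mathbb E[W_k^\gamma]\le(1-c_0/4)\,\mathbb E[W_{k-1}^\gamma].$$

**(c) Conclusion.** We apply the last inequality at least $n/3$ times, starting from $W_{k_0+1}\le2\lambda$. Thus $\mathbb E[W_n^\gamma]\le2\lambda e^{-c_0n/12}$. Put $c_2=c_0/(24\ln\beta)$. By Markov's inequality,

$$P(W_n^\gamma\ge\beta^{-c_2n})=e^{-\Omega(n)}.$$

By Theorem 1 and (6), with probability $1-O(n^{-3})$ the actual pedigree is regular up to $N$ and $\tau_{k_0}\ge w_0$. Suppose that this holds and that $\tau_n\le c_2nb$, which is less than $N$. The actual pedigree is a completion, so generation $\tau_n$ is $n$-admissible. Then $W_n^\gamma\ge\beta^{-\gamma\tau_n}\ge\beta^{-c_2n}$.

Therefore, with probability $1-O(n^{-3})$, we have $T>c_2nb\lambda=c_2\varepsilon_0n^2$. □

### 4.4 Black-Box Selection Above the Threshold

*Proof of Theorem 3.* Generate the run from $\Xi_1,\dots,\Xi_n$ and an independent collection of random numbers that drives selection, parent draws and crossover decisions. Let $\mathcal B_k$ be generated by that collection and $\Xi_1,\dots,\Xi_{k-1}$.

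Before generation $\tau_{k-1}$, every fitness value is determined by the first $k-1$ bits. So $\mathcal B_k$ determines $\tau_{k-1}$, the pedigree up to that generation, and the members of that generation with $\mathrm{LO}\ge k-1$. Given $\mathcal B_k$, position $k$ is a neutral bit on this pedigree.

**(a) All population sizes.** Let $x_k\ge1$ count the individuals with $\mathrm{LO}\ge k$ in generation $\tau_k$, and put $\Psi_k=x_k(4\lambda)^{-\tau_k}$. If $\tau_k=\tau_{k-1}$, then $x_k$ counts the ones at position $k$ among the $x_{k-1}$ individuals. Otherwise $\Psi_k\le\lambda(4\lambda)^{-\tau_{k-1}-1}\le\Psi_{k-1}/4$.

Hence $\mathbb E[\Psi_k\mid\mathcal B_k]\le\frac34\Psi_{k-1}$, and

$$P\Big(\tau_{k_0}\le\frac n{10\ln(4\lambda)}\Big)\le\lambda e^{n/10}(3/4)^{n/2}=e^{-\Omega(n)}. \tag{9}$$

This proves the first bound.

**(b) Small populations.** Let $\lambda\le cn/\ln n$ with $c\le\min\{\varepsilon_0/2,1/20\}$. By (9), $\tau_{k_0}\ge w_0$ with probability $1-e^{-\Omega(n)}$.

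Call $k$ *ready* if $\tau_{k-1}\ge w_0$ and the pedigree is regular up to $\tau_{k-1}$. Call $k$ *slow* if $\tau_k-\tau_{k-1}\ge n/(2\chi\lambda)$. These events belong to $\mathcal B_k$ and $\mathcal B_{k+1}$, respectively.

Suppose that $k$ is ready. Apply Proposition 1 with $b=2\ln n$ to the counting measure on generation $\tau_{k-1}$. Since $e^{-b}\lambda<1$, this whole generation has a zero at position $k$ with conditional probability at least $c_0$.

Independently, with probability at least $1/2$, the next $\lfloor n/(2\chi\lambda)\rfloor$ generations contain no source with bit one at position $k$. If both events occur, $k$ is slow. Thus

$$P(k\text{ is slow or not ready}\mid\mathcal B_k)\ge c_0/2.$$

By Azuma's inequality, with probability $1-e^{-\Omega(n)}$ at least $c_0n/12$ of the positions $k>k_0$ are slow or not ready. By Theorem 1, with probability $1-O(n^{-3})$, either $\tau_n>N$ or all these positions are ready. In both cases $T\ge c_0n^2/(24\chi)$.

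The final claim follows by using (a) for $\lambda>cn/\ln n$. □

### 4.5 Black-Box Selection Below the Threshold

When $\alpha(1-p_c)>1$, a small family can live on copies alone. We keep logarithmically many such families apart, and move each needed bit between them by repeated crossing with the receiving family. Breeders call this backcrossing. Isolating a useful bit by repeated uniform crossover is due to Doerr et al. [5], and using small transfers to preserve diversity is the idea of [11]. Here it has to work under random mating, with a bounded reproductive rate and without any individual surviving.

*Proof of Theorem 4.* Let $R=\lceil6\log_2n\rceil$, $d=\lceil CR\ln n\rceil$ and $\lambda=\lceil2\alpha Rd\rceil$, where $C$ is a large constant.

A *group of level $j$* is a set of at most $d$ members of the current generation, all with $\mathrm{LO}\ge j$. The selection maintains at most $2R$ groups, which may overlap. It gives probability $\alpha/\lambda$ to each individual in their union. This uses total probability at most one. It spreads the rest evenly over the other individuals, each of which receives at most $1/\lambda$.

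**(a) Two operations.** Fix $g$ with $1<g<\alpha(1-p_c)e^{-\chi}$. Each operation takes one generation. It picks the lowest-numbered candidates, and *fails* if there are too few. After any failure the selection becomes uniform.

- **Copy.** Given a group $G$ of level $j$, pick $\min\{d,\lceil g|G|\rceil\}$ offspring that have a single parent, lying in $G$, and have $\mathrm{LO}\ge j$. The number of candidates is binomial with mean at least $\alpha(1-p_c)(1-u)^n|G|$.
- **Cross.** Given a group $D$ of level $k$ and a group $B$ of level $k-1$, both of size $d$, pick $\lceil c'd/R\rceil$ offspring with first parent in $D$, second parent in $B$ and $\mathrm{LO}\ge k$. The number of candidates is binomial with mean at least
$$\lambda(\alpha d/\lambda)^2\,p_c(1-u)^n/2\ge2c'd/R,$$
for a constant $c'\in(0,1/2]$ that does not depend on $C$.

All groups below have size at least $c'd/R\ge c'C\ln n$. By Chernoff bounds, each operation fails with probability at most $n^{-5}$ if $C$ is large enough. Copy brings any such group to size $d$ in $O(\log R)$ generations.

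**(b) The stages.** Stage $k=1,\dots,n$ starts with groups $B_1,\dots,B_R$ of size $d$ and level $k-1$. For $k=1$ these are fixed disjoint subsets of $P_0$. Throughout the stage, Copy renews each $B_i$ in every generation.

1. Find some $B_i$ with $\lceil d/2\rceil$ members that have $\mathrm{LO}\ge k$, and fail if there is none. Let each of $D_1,\dots,D_R$ consist of these $\lceil d/2\rceil$ members, and grow it to size $d$ as a group of level $k$.
2. For all $i$ in parallel, repeat the following $R$ times. Replace $D_i$ by the result of Cross on $D_i$ and $B_i$, and grow it to size $d$.
3. Replace each $B_i$ by $D_i$.

Without a failure, the optimum is found within $O(nR\log R)$ generations. This gives $T=O(n\log^4n\log\log n)$. There are $n\,\mathrm{polylog}(n)$ operations, so one of them fails with probability $O(n^{-3})$.

**(c) The needed bit is present.** It remains to bound the probability of a failure in step 1. Before stage $k$, the selection uses only tests of the form $\mathrm{LO}\ge j$ with $j<k$. The pedigree and the groups up to the start of stage $k$ are therefore independent of $\Xi_k$. Fix them, and assume that no failure has occurred.

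Follow the $k$-lineage of a member of $B_i$ backwards through the preceding stage. It starts in $D_i$. At each of the $R$ crosses, it moves to the second parent with probability $1/2$. Once it does, it stays in $B_i$ back to the start of that stage. So it fails to return to $B_i$ with probability at most $2^{-R}$, and the same holds for each earlier stage.

Except with probability $Rdn2^{-R}$, all lineages from $B_i$ thus end in the initial group $B_i$, for every $i$. In that case lineages from different groups are disjoint, and so use disjoint sets of sources.

Now condition on the coins and marks. By the symmetry between zero and one, at least half of $B_i$ has a one at position $k$ with probability at least $1/2$. These events are independent over $i$. Step 1 of stage $k$ therefore fails with probability at most $(Rdn+1)2^{-R}$. The sum over all $k$ is $O(n^{-3})$. □

**Remarks.** With $p_c=0$, a GA with black-box selection is a unary unbiased algorithm, so its expected runtime is $\Omega(n^2)$ by [9]. For fixed $\alpha>1$, near-linear runtime is thus impossible at $p_c=0$, possible throughout $0<p_c<1-1/\alpha$, and impossible again for $p_c>1-1/\alpha$.

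The threshold in Theorem 1 is sharp as well. Let $\alpha(1-p_c)>1$ and $h=0$. Copy at level zero keeps $\lfloor\lambda/(\alpha d)\rfloor$ disjoint groups of a suitable size $d=O(\log N)$ alive for $N$ generations, with probability at least $1-1/N$. Lineages from different groups then never merge.

## 5 Conclusion

For generational GAs with uniform crossover and reproductive rate at most $\alpha$, the crossover probability $1-1/\alpha$ separates two regimes. Above it, no selection can stop genetic drift. Rank-based selection then needs $\Omega(n^2+\lambda n)$ evaluations on LeadingOnes, and black-box selection can gain at most a factor $O(\log^2n)$ over quadratic time. In the setting of [4], the best runtime over all population sizes is therefore $\Theta(n^2)$. Below the threshold, a positive crossover probability allows near-linear runtime with a suitable mutation rate and selection.

Several cases are not covered. The selection of Theorem 4 is tailored to LeadingOnes, and we do not know whether any rank-based selection is subquadratic below the threshold. We have not treated $p_c=1-1/\alpha$, or removed the logarithmic loss in Theorem 3 for $\lambda$ between $n/\log n$ and $n\log n$. Our proofs need independent crossover coins and a bounded number of elites. One-point crossover, and the $(\mu+1)$ GA with large $\mu$ raised in [3], remain open.
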